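# Local Ensemble Learned Bloom Filters: Space Bounds for $k$ Independent Oracles per Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The ensemble learned Bloom filter (ELBF) of Lin and Chen accepts an item if it passes a number of tests, each of which reads one learned oracle. We study how much space can be saved when a test may read $k$ oracles. We consider a fixed pool of $m$ binary oracles that are independent both on keys and on non-keys, and measure space per key, excluding the oracles, as the number of keys grows. We give a design in which overlapping groups of oracles back up only the keys that they unanimously reject. We then prove a lower bound that allows arbitrary tests and arbitrary shared memory, and matches the design up to explicit factors. For identical oracles with a fixed false negative rate below $1/2$, reaching false positive rate $e^{-D}$, where $D$ is the total KL divergence of the pool, takes $\Theta(m/k+\sqrt m)$ bits per key. ELBF takes $\Theta(m)$. For a range of larger false positive rates and $k\le\sqrt m$, the optimal saving is exponential in $k$. The lower bound rests on a sharp one-sided coding inequality for $k$-CNF formulas.

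## 1. Introduction

A Bloom filter (BF) represents a set of keys with no false negatives and a small false positive rate (FPR) (Bloom, 1970). Over a large universe, FPR $\varepsilon$ requires about $\log_2(1/\varepsilon)$ bits per key (Carter et al., 1978). Learned Bloom filters go below this cost by consulting a classifier, or oracle, and storing only the keys it misses (Kraska et al., 2018; Mitzenmacher, 2018).

The value of a single score is well studied. Vaidya et al. (2021) partitioned the score range and expressed the saving as a KL divergence. Bercea et al. (2022) proved space lower bounds for filters with known key and query distributions. Guo and Li (2026) gave a rate-distortion theorem for membership testing. These bounds place no restriction on how a query uses the information available to it.

Lin and Chen (2025) introduced a modular architecture for several oracles. Their ELBF gives each oracle a backup filter and rejects an item as soon as one branch does. Their ELBF++ lets a group of oracles share a filter, which stores the *union* of their false negatives. They proved that such sharing never helps when the oracles are independent. This might suggest that independent oracles should always be handled separately. In both designs, however, a rejection is justified by the answer of a single oracle. We ask what this restriction costs.

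> **Q**: If a query is a conjunction of tests, each reading at most $k$ oracles, how far can the space of ELBF be reduced? How large must $k$ be to compete with filters that combine all the oracles freely?

We answer the question for oracles that are independent on keys and on non-keys, without counting the storage of the oracles.

- **A better design.** Let overlapping groups store the *intersection* of their false negatives. The space has a closed form, which for $k=1$ is the allocation of Lin and Chen (Section 3).
- **A lower bound for arbitrary memory.** No encoding of the keys improves on this closed form by more than an explicit factor $\Gamma$. The factor depends on the extreme parameters of the pool and not on its size. It is also independent of $k$ when certain tilted rejection rates are at most $1/2$ (Section 4).
- **Tight orders.** Take $m$ identical oracles that reject keys with probability $\eta$ and non-keys with probability $\nu$. Fix $\eta\le r<\min\{\nu,1/2\}$ and the target FPR $e^{-m\,\mathrm{KL}(r\|\nu)}$. For $k\le\sqrt m$, the optimal space per key is
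$$\Theta\!\left(\frac mk\Big(\frac\eta r\Big)^k\right).$$
At $r=\eta$ it is $\Theta(m/k+\sqrt m)$ for all $k\le m$. At that target, tests of size $\Theta(\sqrt m)$ are therefore necessary and sufficient to come within a constant factor of unrestricted filters (Section 5).

The closest technical work is in circuit complexity. Writing majority as a disjunction of $k$-CNFs takes $2^{\Omega(m/k)}$ formulas (Håstad et al., 1993), and Lecomte and Ramakrishnan (2026) recently matched this for $k=O(\sqrt m)$. These results anticipate the order $m/k$. They concern exact computation, whereas a filter may accept any vector and is charged under a second distribution.

Our main tool is a one-sided relative of the satisfiability coding lemma of Paturi et al. (1997). Scheder and Tan (2013) used the method behind that lemma to relate the sensitivity and density of general and of monotone $k$-CNFs under the uniform distribution. We need a sharp constant for biased distributions and non-monotone formulas, because any loss in that constant becomes a factor exponential in $k$ in the space bound.

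## 2. Technical Preliminaries

Logarithms are natural, and space is in nats per key; one nat is $1/\ln2$ bits. We repeatedly use the Gibbs variational inequality
$$\mathbb E_\mu\, g\le \mathrm{KL}(\mu\|\pi)+\ln\mathbb E_\pi\, e^{g}.\tag{1}$$

### 2.1. Local Ensembles

An item is a pair $(u,z)$. Here $u\in[N]$ is an identifier, such as a hash value, and $z\in\{0,1\}^m$ has $z_i=1$ when oracle $i$ rejects the item. Let $P$ and $Q$ be the product distributions with means $\eta_i$ and $\nu_i$, where $0<\eta_i<\nu_i<1$. In the notation of Lin and Chen, $\eta_i=F_{N,i}$ and $\nu_i=1-F_{P,i}$.

The $n$ keys are independent samples from $\mathrm{Unif}[N]\times P$. The query is an independent sample from $\mathrm{Unif}[N]\times Q$. Thus the oracles are the only source of structure in the data.

**Definition 2.1.** A *$k$-local ensemble* uses public randomness to encode the keys as a prefix-free string $M$. The randomness, $M$ and an identifier $u$ determine a collection of tests, each depending on at most $k$ coordinates of $z$. The item $(u,z)$ is accepted if it passes all of them, and every key must be accepted. The space is $b=(\ln 2)\,\mathbb E|M|/n$. The FPR is the probability that the query is accepted.

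Equivalently, the vectors accepted at each identifier are the solutions of a $k$-CNF. The number of tests and the running time are unrestricted, so $k=m$ covers every filter. Let $b_k(\varepsilon)$ be the infimum, over all $n$ and $N$, of the space of $k$-local ensembles with FPR at most $\varepsilon+\delta$, in the limit $\delta\downarrow0$.

### 2.2. Filter-Based Ensembles

**Definition 2.2.** A *filter-based* $k$-local ensemble consists of triggers $T_j\subseteq\{0,1\}^m$, each a $k$-DNF, and strengths $a_j\ge0$. Filter $j$ stores the keys with $z\in T_j$ and has FPR $e^{-a_j}$, independently of the other filters. An item is accepted if it passes every filter it triggers.

With $h(z)=\sum_j a_j\mathbf 1[z\in T_j]$, its space and FPR are
$$b=\mathbb E_P\,h,\qquad \varepsilon=\mathbb E_Q\,e^{-h}.\tag{2}$$
The cost model of Lin and Chen is (2) multiplied by the usual BF overhead $\log_2e$.

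The values (2) are attained under Definition 2.1 by the standard seed search. For each seed $1,2,\dots$, each identifier and each filter $j$, toss a public coin that passes with probability $e^{-a_j}$. Store the first seed under which all keys are accepted. Given the keys, a seed succeeds with probability at least $\exp(-\sum_{\text{keys}}h(z))$. By Jensen's inequality, the Elias delta code of the seed takes $n\,\mathbb E_Ph+O(\log n)$ nats in expectation. A query with a fresh identifier is accepted with probability $e^{-h(z)}$. Now let $n\to\infty$ and $N/n\to\infty$.

ELBF has the triggers $z_i$. ELBF++ has the triggers $\bigvee_{i\in g}z_i$, and sandwiching adds constant triggers. All three designs are therefore $1$-local.

### 2.3. The Pivot

Lin and Chen parametrize their optimal allocation by a pivot $c$. We use the same parameter, in the range $1\le c<c_{\max}=\max_i\nu_i/\eta_i$. Table 1 lists the quantities it determines.

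*Table 1.* Notation at pivot $c$.

| Symbol | Definition |
|---|---|
| $r_i$ | tilted rejection rate $\min\{c\eta_i,\nu_i\}$ |
| $R$ | product distribution with means $r_i$ |
| $w_i$ | weight $\ln\frac{\nu_i(1-r_i)}{r_i(1-\nu_i)}\ge0$ |
| $\bar r,\ \bar w$ | $\max_i r_i,\ \max_i w_i$ |
| $D_c$ | $\mathrm{KL}(R\,\Vert\,Q)$ |
| $B_c$ | $\sum_i\eta_iw_i>0$ |
| $s(z)$ | $\sum_i w_iz_i$ |

Since $w_i=0$ unless $r_i=c\eta_i$, we have $\mathbb E_R\,s=cB_c$. The function $\ln(R/Q)+s$ is constant, so
$$\ln\frac{R(z)}{Q(z)}=D_c+cB_c-s(z).\tag{3}$$

## 3. Ensembles with Unanimous Vetoes

### 3.1. Design

Every group $G$ of at most $k$ oracles receives a backup filter of strength $a_G$. The filter stores the keys that *all* members of $G$ reject. A query is rejected if some group rejects it unanimously and that group's filter does not contain it. We call this the *veto design*. It is $k$-local and has no false negatives.

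### 3.2. Optimization

We choose the strengths so that
$$h(z)=\frac{cB_c}{k}\left(\frac{s(z)}{cB_c}\right)^k.\tag{4}$$
This is possible because expanding (4), with $z_i^2=z_i$, gives $\sum_{|G|\le k}a_G\prod_{i\in G}z_i$ with all $a_G\ge0$. Define
$$\varepsilon_k(c)=\exp\Big(-D_c-\frac{cB_c}{k}\Big),\qquad V_k(c)=\frac{B_c}{k\,c^{k-1}},\qquad \sigma=\prod_{j=0}^{k-1}\Big(1+\frac{j\bar w}{B_c}\Big).$$

**Theorem 3.1.** *The veto design (4) has FPR at most $\varepsilon_k(c)$ and space at most $\sigma V_k(c)$.*

*Proof.* The inequality $x^k\ge1+k(x-1)$ for $x\ge0$ gives $h\ge cB_c/k+s-cB_c$. By (3), $Q(z)e^{-h(z)}\le R(z)\,\varepsilon_k(c)$. Summing over $z$ bounds the FPR.

For the space, expand $\mathbb E_P\,s^{j+1}$ over tuples of indices. Appending a new index to a $j$-tuple multiplies its contribution by at most $B_c$ in total. Appending a repeated index multiplies it by at most $j\bar w$ in total. Hence $\mathbb E_P\,s^{j+1}\le(B_c+j\bar w)\,\mathbb E_P\,s^j$, and $\mathbb E_P\,s^k\le\sigma B_c^k$. ∎

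For $k=1$ we get $a_{\{i\}}=w_i$, which is Equation (9) of Lin and Chen. For identical oracles and fixed $k$, we have $\sigma=1+O(1/m)$. The next result shows that $\sigma$ bounds all the remaining slack among filter-based designs.

**Theorem 3.2.** *Every filter-based $k$-local ensemble satisfies $\ln(1/\varepsilon)\le D_c+c^kb$ at every pivot $c$. In particular, FPR $\varepsilon_k(c)$ requires $b\ge V_k(c)$.*

*Proof.* Draw $z\sim R$ and keep each of its ones independently with probability $\eta_i/r_i\ge1/c$. The result has law $P$. A satisfied term of width at most $k$ stays satisfied with probability at least $c^{-k}$. Hence $R(T_j)\le c^kP(T_j)$ and $\mathbb E_R\,h\le c^kb$. By (1), $-\ln\mathbb E_Q\,e^{-h}\le D_c+\mathbb E_R\,h$. ∎

## 4. Ensembles with Arbitrary Memory

Theorem 3.2 relies on the filters being independent. A general ensemble may correlate its tests or choose different groups for each key. It may also store non-monotone certificates, such as parities of oracle answers. Our main theorem limits what these options can gain. Put
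$$\kappa=\begin{cases}(1-\bar r)^{-1/2}&\text{if }\bar r\le\frac12,\\[2pt] (1-\bar r)^{-1/2}\,\big(4\bar r(1-\bar r)\big)^{-k}&\text{if }\bar r>\frac12,\end{cases}\qquad\qquad \Gamma=(1+\bar w)\,\kappa .$$
When $\bar r\le1/2$, we have $\Gamma\le\sqrt2\,(1+\bar w)$ for all $m$ and $k$.

**Theorem 4.1.** *For all $n$ and $N$ and every pivot $c$, a $k$-local ensemble with space $b$ and FPR $\varepsilon$ satisfies*
$$\ln(1/\varepsilon)\le D_c+\Gamma\,c^k\,b.$$

The proof turns keys into false positives. We start from the vector of a key and add rejections at random, skipping any step that would fail a test. We must show that few steps are skipped when the memory is small.

For $F\subseteq\{0,1\}^m$ and $z\in F$, define the set of *blocked* coordinates
$$S(z)=\{i:\ z_i=0,\ z+e_i\notin F\}.$$

**Lemma 4.2 (One-sided coding inequality).** *Let $F$ be the solution set of a $k$-CNF. Let $\pi$ be a product distribution with means $p_i\in(0,1)$, and let $\theta_i=\min\{1,p_i/(1-p_i)\}$. Then*
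$$\sum_{z\in F}\pi(z)\prod_{i\in S(z)}\Big(1+\frac{\theta_i}{k}\Big)\le1.$$

If all $p_i$ equal some $p\le1/2$, equality holds for the clause that forbids $k$ given ones. It therefore holds for conjunctions of such clauses on disjoint variables. At $p=1/2$, the lemma of Paturi et al. gives weight $2^{1/k}$ to every sensitive coordinate. Lemma 4.2 counts one direction only and obtains the larger weight $1+1/k$.

Applying the inequality throughout the process gives the following statement.

**Lemma 4.3 (Transport inside a CNF).** *Let $Z\sim\mu$ be supported on the solution set $F$ of a $k$-CNF. Obtain $Y$ from $Z$ by changing each zero coordinate $i$ to one, independently with probability $(r_i-\eta_i)/(1-\eta_i)$. Then $Y$ can be coupled with a random vector $X\in F$ such that $X\le Y$ and*
$$\max\big\{\mathrm{KL}(\mathrm{law}(X)\|R),\ \mathbb E\|Y-X\|_1\big\}\le\kappa\,c^k\,\mathrm{KL}(\mu\|P).$$

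Appendices A, B and C prove the two lemmas and the theorem. Together with Section 3, they bound the optimal space at every target FPR.

**Corollary 4.4.** *Every $\varepsilon\in[\varepsilon_k(1),1)$ equals $\varepsilon_k(c)$ for some pivot $c$, and then*
$$V_k(c)/\Gamma\ \le\ b_k(\varepsilon)\ \le\ \sigma\,V_k(c).$$
*For $\varepsilon<\varepsilon_k(1)$, with $\sigma$ evaluated at $c=1$,*
$$\ln(1/\varepsilon)-D_1\ \le\ b_k(\varepsilon)\ \le\ \sigma\,\big(\ln(1/\varepsilon)-D_1\big).$$

*Proof.* The function $\varepsilon_k$ is continuous and tends to $1$ as $c\to c_{\max}$. The first claim then follows from Theorems 3.1 and 4.1.

For the second upper bound, take $c=1$ and add a filter of strength $\ln(\varepsilon_k(1)/\varepsilon)$ that stores all keys. The second lower bound is the familiar KL bound, which follows from Lemma D.1 and (1) with $\mu=P$ and $\pi=Q$. ∎

## 5. Consequences and Variants

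### 5.1. Identical Oracles

Let $\eta_i=\eta$ and $\nu_i=\nu$ for all $i$, and write
$$d(x)=x\ln\frac x\nu+(1-x)\ln\frac{1-x}{1-\nu}.$$
In the next theorem, the implied constants depend only on $\eta$, $\nu$ and $r$.

**Theorem 5.1.** *Fix $\eta\le r<\min\{\nu,1/2\}$ and let $\varepsilon=e^{-m\,d(r)}$.*

1. *For $1\le k\le\sqrt m$, we have $b_k(\varepsilon)=\Theta\big(\frac mk(\eta/r)^k\big)$.*
2. *If $r=\eta$, then $b_k(\varepsilon)=\Theta(m/k+\sqrt m)$ for $1\le k\le m$.*
3. *Let $r=\eta$ and partition the oracles into blocks of size at most $k$. A filter-based ensemble in which each trigger depends on a single block needs space $\Omega(m/\sqrt k)$ to reach FPR $\varepsilon$.*

*Veto designs attain the upper bounds in parts 1 and 2.*

The proof is in Appendix D. By part 1, ELBF, ELBF++ and their sandwiched versions need space $\Theta(m)$ at these targets. The best possible improvement with tests of size $k\le\sqrt m$ is a factor $\Theta(k(r/\eta)^k)$. Part 3 shows that filter-based designs need overlapping groups to achieve it.

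### 5.2. A Single Bit Array

The veto design has many filters of small strength, and seed search is slow. Both can be avoided at twice the space.

Hash each identifier to a Poisson number of *tickets*, with mean $2h(1,\dots,1)$. A ticket consists of a random position in a bit array and $k$ independent oracle indices, drawn with probabilities proportional to $w_i$. It is *active* if all these oracles reject the item. Insertion sets the positions of the active tickets, and a query checks them.

By (4), an item has a Poisson number of active tickets with mean $2h(z)$. An array of $2n\,\mathbb E_Ph/\ln2$ bits is therefore half full as $n\to\infty$. In that limit a fresh item is accepted with probability $e^{-h(z)}$, as in (2). The expected number of tickets per item is at most $2V_k(c)/(\min_i\eta_i)^k$.

## 6. Numerical Illustration

Table 2 evaluates the formulas for $50$ oracles with $F_N=0.2$ and $F_P=0.5$, at FPR $10^{-3}$. Every design is charged for ideal filters, as in (2). Without oracles, the cost would be $9.97$ bits per key.

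*Table 2.* Bits per key. Lower bounds are rounded down and upper bounds up.

| $k$ | Pivot $c$ | Lower bound, any memory | Lower bound, filter-based | Veto design |
|---|---|---|---|---|
| 1 | 2.13 | 2.51 | 4.30 | 4.31 (ELBF) |
| 2 | 1.82 | 1.12 | 2.19 | 2.42 |
| 3 | 1.64 | 0.60 | 1.27 | 1.68 |
| 4 | 1.54 | 0.36 | 0.80 | 1.38 |

In this example, vetoes by pairs already use less space than any $1$-local ensemble can.

## 7. Conclusion

Independent oracles do benefit from shared backup filters, provided that the groups store only their common false negatives. With overlapping groups, the resulting design is within a factor $\sigma$ of every filter-based $k$-local ensemble. It is within $\sigma\Gamma$ of every $k$-local ensemble. Our factor $\Gamma$ grows with $k$ when $\bar r>1/2$, and we do not know whether this is necessary. Correlated oracles, and the joint optimization of the pool and its storage, are not treated here.

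## A. Proof of Lemma 4.2

Describe $F$ by forbidden patterns $(A,C)$, where $A$ and $C$ are disjoint and $|A|+|C|\le k$. A vector *matches* $(A,C)$ if it is one on $A$ and zero on $C$. The set $F$ consists of the vectors that match no pattern. List the patterns in nondecreasing order of $|A|$.

**A repair procedure.** We use a one-directional version of the random walk of Schöning (1999). While the current vector is outside $F$, take the first pattern $(A,C)$ that it matches. If $A$ is empty, abort. Otherwise set a uniformly random coordinate of $A$ to zero. Let $K(y,z)$ be the probability that the procedure, started at $y$, ends at $z\in F$. Then $\sum_zK(y,z)\le1$.

**Sets that can be repaired.** Fix $z\in F$. For each $i\in S(z)$, choose a pattern $(A_i,C_i)$ matched by $z+e_i$. Since $z$ does not match it, $i\in A_i$. Put $\ell_i=|A_i|$, so that $1\le\ell_i\le k$ and $|C_i|\le k-\ell_i$.

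Order $S(z)$ by nonincreasing $\ell_i$. Call $J\subseteq S(z)$ *admissible* if, for every $i\in J$, no earlier element of $J$ lies in $C_i$. Subsets of admissible sets are admissible. We claim that every admissible $J$ satisfies
$$K(z+\mathbf 1_J,z)\ge\prod_{i\in J}\frac1{\ell_i}.\tag{5}$$

This is clear for $J=\emptyset$. Otherwise let $i$ be the last element of $J$. By admissibility, $z+\mathbf 1_J$ matches $(A_i,C_i)$. The procedure therefore picks a pattern $(A,C)$ with $|A|\le\ell_i=\min_{j\in J}\ell_j$. The vector $z$ is zero on $C$ but does not match this pattern, so $A$ contains some $j\in J$. With probability $1/|A|\ge1/\ell_j$, the procedure moves to $z+\mathbf 1_{J\setminus\{j\}}$. Induction proves (5).

Since $\pi(z+\mathbf 1_J)\ge\pi(z)\prod_{i\in J}\theta_i$, we obtain
$$1\ge\sum_{y}\sum_{z\in F}\pi(y)K(y,z)\ge\sum_{z\in F}\pi(z)\,\Xi(z),\qquad \Xi(z)=\sum_{J\text{ admissible}}\ \prod_{i\in J}\frac{\theta_i}{\ell_i}.$$
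It remains to show that $\Xi(z)\ge\prod_{i\in S(z)}(1+\theta_i/k)$.

**Counting admissible sets.** Put $\rho_i=\theta_i/(k+\theta_i)\le1/(k+1)$. We build a random admissible set $J$ with $\Pr[i\in J]=\rho_i$ by scanning $S(z)$ in order. Call $i$ *available* if no element selected so far lies in $C_i$, and let $q_i$ be the unconditional probability of this event. If $i$ is available, select it with probability $x_i=\rho_i/q_i$.

By induction, each earlier element $j$ has marginal $\rho_j$. The union bound gives
$$q_i\ge1-\frac{k-\ell_i}{k+1}=\frac{\ell_i+1}{k+1}.$$
Since $\theta_i\le1$, the ratio $(t+1)/(t+\theta_i)$ is nonincreasing in $t$. Hence
$$\rho_i\le x_i\le\frac{\theta_i}{\ell_i+1}\cdot\frac{k+1}{k+\theta_i}\le\frac{\theta_i}{\ell_i+\theta_i}<1.$$
So the construction is well defined, and $\theta_i/\ell_i\ge x_i/(1-x_i)$.

By the chain rule, $J$ has entropy $\sum_iq_iH(x_i)$, where $H$ is the binary entropy function. Jensen's inequality now gives
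$$
\begin{aligned}
\ln\Xi(z)&\ge\sum_i\Big(q_iH(x_i)+\rho_i\ln\frac{\theta_i}{\ell_i}\Big)
\ge\sum_iq_i\Big(H(x_i)+x_i\ln\frac{x_i}{1-x_i}\Big)\\
&=\sum_i\frac{\rho_i}{x_i}\ln\frac1{1-x_i}\ \ge\ \sum_i\ln\frac1{1-\rho_i}\ =\ \sum_i\ln\Big(1+\frac{\theta_i}k\Big).
\end{aligned}
$$
The last inequality holds because $x^{-1}\ln\frac1{1-x}$ is increasing and $x_i\ge\rho_i$. ∎

## B. Proof of Lemma 4.3

For $t\in[1,c]$, let $p_i(t)=\max\{\eta_i,\,tr_i/c\}$, and let $P_t$ be the product distribution with these means. Then $P_1=P$ and $P_c=R$. Give coordinate $i$ an independent Poisson clock of intensity
$$g_i(t)=\frac{p_i'(t)}{1-p_i(t)},$$
which is defined for all but at most one value of $t$.

Run two processes from $Z$ with the same clocks. When clock $i$ rings, the *free* process $Y_t$ sets coordinate $i$ to one. The *constrained* process $X_t$ does the same unless $i$ is blocked in its current state, in which case the ring is skipped. Thus $X_t\in F$ and $X_t\le Y_t$.

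Clock $i$ stays silent up to time $t$ with probability $(1-p_i(t))/(1-\eta_i)$. So $Y_c$ has the law required of $Y$, and a free process started from $P$ has law $P_t$ at time $t$. Take $X=X_c$ and $Y=Y_c$.

The expected number of rings skipped up to time $t$ is
$$\beta(t)=\int_1^t\mathbb E\sum_{i\in S(X_\tau)}g_i(\tau)\,d\tau.$$
Put $\psi(t)=\mathrm{KL}(\mu\|P)+\beta(t)$. Each coordinate on which $X$ and $Y$ differ has had a skipped ring, so
$$\mathbb E\|Y-X\|_1\le\psi(c).\tag{6}$$

**Skipped rings bound the divergence.** Given its starting point, a trajectory of either process has density equal to the product of the intensities at its jumps, times $\exp(-\int\text{total jump rate})$. In a state $x\in F$, the total rate of the constrained process is lower by $\sum_{i\in S(x)}g_i$.

Compare the constrained trajectory on $[1,t]$ started from $\mu$ with the free trajectory started from $P$. By the previous paragraph, the divergence of the first from the second is exactly $\psi(t)$. Data processing gives
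$$\mathrm{KL}(\mathrm{law}(X_t)\|P_t)\le\psi(t).\tag{7}$$

**The divergence bounds further skipping.** Let $\lambda_i=p_i(t)/(1-p_i(t))$ and $\theta_i=\min\{1,\lambda_i\}$. Apply (1) to the function that equals $\sum_{i\in S(x)}\ln(1+\theta_i/k)$ on $F$ and $-\infty$ elsewhere. By Lemma 4.2 and (7),
$$\mathbb E\sum_{i\in S(X_t)}\ln\Big(1+\frac{\theta_i}k\Big)\le\psi(t).\tag{8}$$

Put $v=t\bar r/c$ and $\lambda=v/(1-v)$. If $g_i(t)>0$, then $p_i(t)=tr_i/c\le v$, so $g_i(t)=\lambda_i/t$ and $\lambda_i\le\lambda$. The inequality $\ln(1+x)\ge x/(1+x/2)$ for $x\ge0$ then yields
$$\lambda_i\le\Big(k\max\{1,\lambda\}+\frac\lambda2\Big)\ln\Big(1+\frac{\theta_i}k\Big).$$
Combining this with (8), for almost every $t$,
$$\psi'(t)\le\frac{k\max\{1,\lambda\}+\lambda/2}{t}\,\psi(t).$$

Since $dt/t=dv/v$, the integral of the coefficient over $[1,c]$ is at most
$$k\ln c+\int_0^{\bar r}\frac{dv}{2(1-v)}+k\int_0^{\bar r}\Big(\frac1{1-v}-\frac1v\Big)_+dv=k\ln c+\ln\kappa .$$
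Grönwall's inequality gives $\psi(c)\le\kappa c^k\,\mathrm{KL}(\mu\|P)$. The lemma follows from (6) and (7). ∎

## C. Proof of Theorem 4.1

Let $\omega$ be the public randomness. Let $(U,Z)$ be the key with an independent uniform index $j\in[n]$, and put $W=(\omega,M,j)$. The keys are independent of each other and of $\omega$, and $M$ is prefix-free. Therefore
$$I(U,Z;W)\le\frac1n\,I(\text{keys};M\mid\omega)\le\frac1nH(M\mid\omega)\le b.\tag{9}$$

Let $p(u\mid W)$ be the conditional law of $U$ given $W$. Let $\mu_{W,U}$ be the conditional law of $Z$ given $(W,U)$. The chain rule splits $I(U,Z;W)$ into two nonnegative terms,
$$I_0=\mathbb E\ln\big(N\,p(U\mid W)\big),\qquad I_1=\mathbb E\,\mathrm{KL}(\mu_{W,U}\|P).$$

Let $F_{W,u}$ be the set of vectors accepted at identifier $u$. It is the solution set of a $k$-CNF. Since there are no false negatives, $\mu_{W,U}$ is supported on $F_{W,U}$. The FPR satisfies
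$$\varepsilon=\mathbb E\,\frac1N\sum_uQ(F_{W,u})\ \ge\ \mathbb E\,\frac{Q(F_{W,U})}{N\,p(U\mid W)}.$$
By Jensen's inequality,
$$\ln\frac1\varepsilon\le I_0+\mathbb E\ln\frac1{Q(F_{W,U})}.\tag{10}$$

Conditionally on $(W,U)$, apply Lemma 4.3 to $\mu_{W,U}$, and let $\xi$ be the conditional law of $X$. Since $\xi$ is supported on $F_{W,U}$, identity (3) gives
$$\ln\frac1{Q(F_{W,U})}\le\mathrm{KL}(\xi\|Q)=\mathrm{KL}(\xi\|R)+D_c+cB_c-\mathbb E_\xi\,s.$$

Now average over $(W,U)$. The first term on the right averages to at most $\kappa c^kI_1$. Unconditionally $Z\sim P$, so $Y\sim R$ and $\mathbb E\,s(Y)=cB_c$. Hence
$$cB_c-\mathbb E\,s(X)=\mathbb E\sum_iw_i(Y_i-X_i)\le\bar w\,\kappa c^kI_1.$$
Substituting into (10), and using (9) and $\Gamma c^k\ge1$,
$$\ln(1/\varepsilon)\le D_c+I_0+\Gamma c^kI_1\le D_c+\Gamma c^kb.\qquad∎$$

## D. Proof of Theorem 5.1

We first record the standard bound for unrestricted filters. Bounds of this kind appear in Bercea et al. (2022) and Guo and Li (2026).

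**Lemma D.1.** *For every ensemble with space $b$ and FPR $\varepsilon$, there is a function $h\ge0$ with $\mathbb E_P\,h\le b$ and $\mathbb E_Q\,e^{-h}=\varepsilon$.*

*Proof.* Use the notation of Appendix C, and let $U'$ be an independent uniform identifier. Define $h$ by $e^{-h(z)}=\Pr[z\in F_{W,U'}]$, so that $\mathbb E_Q\,e^{-h}=\varepsilon$.

Given $Z=z$, the event $z\in F_{W,U}$ is certain. The divergence of the conditional law of $(W,U)$ from the law of $(W,U')$ is therefore at least $h(z)$. Its average over $z\sim P$ equals $I(U,Z;W)$, which is at most $b$ by (9). ∎

Write $w(x)=-d'(x)=\ln\frac{\nu(1-x)}{x(1-\nu)}$. This function is positive and decreasing on $(0,\nu)$.

**Part 1.** For the upper bound, take $c=r/\eta$. Then $\varepsilon_k(c)\le e^{-m\,d(r)}$, and
$$V_k(c)=r\,w(r)\,\frac mk\Big(\frac\eta r\Big)^k,\qquad \sigma\le e^{k^2/(2\eta m)}\le e^{1/(2\eta)}.$$
Theorem 3.1 gives the claim.

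For the lower bound, put $\delta=(\min\{\nu,1/2\}-r)/2$ and $r'=r+\delta/k$, and take $c=r'/\eta$. Then
$$\Gamma\le\sqrt2\,(1+w(r)),\qquad c^k\le e^{\delta/r}(r/\eta)^k,\qquad d(r)-d(r')\ge\frac{\delta\,w(r+\delta)}k.$$
Theorem 4.1 gives, for every $k\ge1$,
$$b_k(\varepsilon)\ge\frac{\delta\,w(r+\delta)\,e^{-\delta/r}}{\sqrt2\,(1+w(r))}\cdot\frac mk\Big(\frac\eta r\Big)^k.\tag{11}$$

**Part 2.** The upper bound is part 1 with groups of size $\min\{k,\lfloor\sqrt m\rfloor\}$. The lower bound $\Omega(m/k)$ is (11).

For the term $\sqrt m$, consider the event $\mathcal G=\{\sum_iz_i\ge\eta m+\sqrt m\}$. By the central limit theorem, there are constants $\gamma>0$ and $m_0$ such that $P(\mathcal G)\ge\gamma$ for $m\ge m_0$. Let $\mu=P(\cdot\mid\mathcal G)$. By (3) at $c=1$,
$$\mathrm{KL}(\mu\|Q)\le\ln(1/\gamma)+m\,d(\eta)-w(\eta)\sqrt m.$$
Also, $\mathbb E_\mu h\le\mathbb E_Ph/\gamma$ for every $h\ge0$. After enlarging $m_0$, inequality (1) gives
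$$-\ln\mathbb E_Q\,e^{-h}\le m\,d(\eta)-\tfrac12w(\eta)\sqrt m+\mathbb E_Ph/\gamma\qquad(m\ge m_0).\tag{12}$$
With Lemma D.1, this shows $b_k(\varepsilon)\ge\frac12\gamma\,w(\eta)\sqrt m$ for $m\ge m_0$. For $m<m_0$, the bound (11) suffices because $m/k\ge1$.

**Part 3.** Here $h=\sum_gh_g$, where $h_g\ge0$ depends only on block $g$. Since $Q$ is a product distribution, $-\ln\mathbb E_Q\,e^{-h}$ is the sum of the quantities $-\ln\mathbb E_Q\,e^{-h_g}$.

If $|g|\ge m_0$, apply (12) to the block. Otherwise apply Theorem 3.2 to it with a fixed pivot $c\in(1,\nu/\eta)$. This gives the bound $|g|\,d(c\eta)+c^{m_0}\,\mathbb E_Ph_g$, where $d(c\eta)<d(\eta)$. In both cases,
$$-\ln\mathbb E_Q\,e^{-h_g}\le|g|\,d(\eta)-\gamma_1\sqrt{|g|}+\gamma_2\,\mathbb E_Ph_g$$
for positive constants $\gamma_1,\gamma_2$ that depend only on $\eta$ and $\nu$.

Sum over the blocks and use $\sum_g\sqrt{|g|}\ge m/\sqrt k$. An FPR of at most $e^{-m\,d(\eta)}$ then forces $b\ge(\gamma_1/\gamma_2)\,m/\sqrt k$. ∎
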